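\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\Meas}{\mathbf{Meas}}
\newcommand{\Span}{\mathbf{Span}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\dirac}{\mathbf{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dst}{\mathrm{dst}}
\newcommand{\dtimes}{\mathbin{\dot\times}}

\title{Approximate Span Liftings from Point Masses\\[0.4em]
\large A Short Proof of Compositionality for DP, RDP, zCDP, and tCDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Sato, Barthe, Gaboardi, Hsu, and
Katsumata on \emph{approximate span-liftings}. It states that a reflexive,
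composable, and additive graded family of divergences induces a graded monad
with double strength on spans, and that such monads exist for standard,
R\'enyi, zero-concentrated, and truncated concentrated differential privacy.
Like the original, our proof covers subprobability measures on arbitrary
measurable spaces. Its one analytic step shows that the composition
inequalities for these divergences need only be checked on \emph{point masses},
where they follow from elementary facts about real numbers. This replaces the
reduction to finite spaces in the original proof. The additivity hypothesis is
not needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Proofs of differential privacy (DP)~\cite{DMNS06} are usually assembled from
guarantees for the parts of a program. The same is true of its relaxations
based on R\'enyi divergence: \emph{R\'enyi} (RDP)~\cite{Mironov17},
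\emph{zero-concentrated} (zCDP)~\cite{BS16}, and \emph{truncated concentrated}
(tCDP)~\cite{BDRS18} differential privacy. Sato, Barthe, Gaboardi, Hsu, and
Katsumata~\cite{SBGHK} gave all four notions a common semantics, which allows
continuous sampling and non-termination. Their main theorem has a general part
and a concrete part. The general part turns a reflexive, composable, and
additive graded family of divergences into a graded monad with double strength
on spans of measurable spaces. The concrete part produces such a monad for each
of the four notions.\footnote{These are Theorems 5.3 and 5.4 of~\cite{SBGHK}.
All numbering refers to the full arXiv version.}

Nearly all of the work lies in the concrete part, in showing that the
divergences are \emph{composable}. Sato et al.\ reduce this to finite spaces.
They prove that an $f$-divergence of subprobability measures is a supremum over
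finite partitions (\emph{continuity}), and that kernels can be discretized
without changing the divergence in the limit (\emph{approximability}). A
transfer theorem then lifts the finite composition inequalities, which have
their own proofs, and continuity is used again for additivity. The recent
Isabelle/HOL formalization of RDP~\cite{Sato26} also obtains composability from
continuity and approximability.

We reduce to a single point instead. Suppose that the two runs of a program
reach the state $x$ with weights $s$ and $t$, and then continue with the kernels
$f$ and $g$. We keep these weights inside the divergence and compare the
unnormalized measures $s f(x)$ and $t g(x)$. Any bound on this comparison that
is homogeneous in $(s,t)$ and uniform in $x$ can be integrated, and the result
is the composition inequality. The same argument serves for DP and for R\'enyi
divergence, and it treats singular measures, zero measures, and infinite values
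without separate cases.

Section~\ref{sec:background} defines the divergences and locates the
difficulty, and Section~\ref{sec:prelims} fixes notation. The proof then has
three parts.
\begin{itemize}
\item We prove the point-mass principle for nonnegative integrands that are
  countable suprema of linear forms (Section~\ref{sec:point}).
\item We deduce composability for DP, RDP, zCDP, and tCDP
  (Section~\ref{sec:four}).
\item We construct the graded monad and its double strength from reflexivity
  and composability alone (Sections~\ref{sec:basic} and~\ref{sec:span}).
\end{itemize}
We use basic integration theory, including the Radon--Nikodym theorem, and the
standard structure of the sub-Giry monad. No theorem about divergences is
assumed. The program logic that~\cite{SBGHK} develops as an application is
outside our scope. Section~\ref{sec:related} compares the proof with earlier
ones and credits its ingredients, and Section~\ref{sec:conclusion} concludes.

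\section{Background: Motivation and Technical Challenges}
\label{sec:background}

\subsection{Divergences for Differential Privacy and its Relaxations}

As in~\cite{SBGHK}, addition on $\Rbar=[-\infty,\infty]$ satisfies
$\infty+(-\infty)=-\infty$. Multiplication on $[0,\infty]$ satisfies
$\infty\cdot0=0$. With these conventions, $\log\colon[0,\infty]\to\Rbar$ is an
isomorphism of ordered commutative monoids.

\begin{definition}
An \emph{integrand} is a Borel function $F\colon[0,\infty)^2\to[0,\infty]$ such
that $F(cs,ct)=cF(s,t)$ for all $c\in[0,\infty)$. For finite measures $\mu,\nu$
with finite-valued densities $p,q$ with respect to a $\sigma$-finite measure
$\lambda$, put
\[
  I_F(\mu,\nu)=\int F(p,q)\,d\lambda .
\]
\end{definition}

Densities $p_0,q_0$ with respect to $\mu+\nu$ always exist. For any other choice
we have $(p,q)=(p+q)(p_0,q_0)$ $\lambda$-almost everywhere, so homogeneity shows
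that $I_F$ does not depend on the choice. We need two kinds of integrands:
\[
  E_\varepsilon(s,t)=\max(0,\,t-e^\varepsilon s)\quad(\varepsilon\ge0),
  \qquad
  R_\alpha(s,t)=s^\alpha t^{1-\alpha}\quad(\alpha>1).
\]
Here $0^{1-\alpha}=\infty$, so that $R_\alpha(0,0)=0$ and $R_\alpha(s,0)=\infty$
for $s>0$.

\begin{definition}[The divergences of~\cite{SBGHK}]
For subprobability measures on a common space, and for $\xi\ge0$ and $\omega>1$,
\begin{align*}
  \Delta^{\mathtt{DP}(\varepsilon)}&=I_{E_\varepsilon},
  & D^\alpha&=\frac{1}{\alpha-1}\log I_{R_\alpha},\\
  \Delta^{\mathtt{zCDP}(\xi)}&=\sup_{\alpha>1}\frac{D^\alpha-\xi}{\alpha},
  & \Delta^{\omega\text{-}\mathtt{tCDP}}&=\sup_{1<\alpha<\omega}\frac{D^\alpha}{\alpha}.
\end{align*}
\end{definition}

Each privacy notion bounds the corresponding divergence between the outputs on
adjacent inputs. We keep the order of arguments used in~\cite{SBGHK} for DP.
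Exchanging the two measures throughout gives the other convention.

\subsection{The Challenge: Densities of Kernels}

The familiar proof of RDP composition~\cite{Mironov17} factors the density of a
two-step computation as $p(x)p'(x,y)$ and integrates first over $y$, then over
$x$. A data-processing inequality then removes the intermediate result. This
calculation needs $p'$ to be jointly measurable. The Radon--Nikodym theorem
gives a density for each $x$ separately, and the usual construction of a jointly
measurable version assumes a countably generated $\sigma$-algebra. The spans
of~\cite{SBGHK} range over all measurable spaces, so that assumption is not
available.

We will therefore never integrate a density of a kernel, or a divergence between
kernels, over $x$. Kernels will enter such integrals only through the
probabilities that they assign to finitely many fixed sets.

\section{Mathematical Preliminaries}
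\label{sec:prelims}

\subsection{The Sub-Giry Monad}

Let $\Meas$ be the category of measurable spaces and measurable maps. We write
$\G X$ for the subprobability measures on $X$, with the $\sigma$-algebra
generated by the maps $\mu\mapsto\mu(S)$. A \emph{kernel} is a measurable map
$f\colon X\to\G Y$. We abbreviate $\int u\,d\mu$ to $\mu[u]$.

The functor $\G$ acts by pushforward and is a commutative
monad~\cite{Giry82,Panangaden99}. Its unit $\eta$ sends $x$ to the Dirac measure
$\dirac_x$, and its double strength is the measurable map
$(\mu,\nu)\mapsto\mu\otimes\nu$. Its Kleisli extension is characterized by
\begin{equation}\label{eq:bind}
  (f^\sharp\mu)[u]=\int_X f(x)[u]\,d\mu(x)
  \qquad\text{for measurable $u\colon Y\to\RR$ with finitely many values.}
\end{equation}

\subsection{Graded Monads}

Let $M$ be a preordered monoid. An \emph{$M$-graded monad}~\cite{Katsumata14} has
endofunctors $T_m$, a unit $\eta\colon\Phi\to T_1\Phi$, and natural inclusions
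$T_m\Rightarrow T_n$ for $m\preceq n$. Each $\varphi\colon\Phi\to T_n\Psi$ has
Kleisli liftings $\varphi^\sharp\colon T_m\Phi\to T_{mn}\Psi$. The inclusions are
functorial in the preorder and commute with Kleisli lifting, and
\[
  \varphi^\sharp\circ\eta=\varphi,\qquad
  \eta^\sharp=\id,\qquad
  (\psi^\sharp\circ\varphi)^\sharp=\psi^\sharp\circ\varphi^\sharp,\qquad
  T_mh=(\eta\circ h)^\sharp .
\]
A \emph{double strength} is a family
$\dst\colon T_m\Phi\times T_n\Psi\to T_{mn}(\Phi\times\Psi)$ that is natural,
associative, unital, symmetric, and compatible with inclusions, and that
satisfies\footnote{If $M$ is not commutative, the two sides of the symmetry law,
and of the second equation, multiply the grades in different orders. As
in~\cite{SBGHK}, these laws are then read modulo grading, as equalities of the
underlying maps.}
\[
  \dst\circ(\eta\times\eta)=\eta,\qquad
  \dst\circ(\varphi^\sharp\times\psi^\sharp)
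   =(\dst\circ(\varphi\times\psi))^\sharp\circ\dst .
\]
A graded monad is a \emph{graded lifting} of a monad $T$ along a functor $U$ if
$UT_m=TU$, and $U$ sends the unit and Kleisli liftings to those of $T$ and the
inclusions to identities.

\subsection{The Category of Spans}

An object of $\Span(\Meas)$ is a tuple $(X_1,X_2,\Phi,\rho_1,\rho_2)$ with
measurable \emph{legs} $\rho_i\colon\Phi\to X_i$. We name it by its \emph{apex}
$\Phi$. A morphism from it to $(Y_1,Y_2,\Psi,\rho'_1,\rho'_2)$ is a triple
$(h_1,h_2,l)$ of measurable maps $h_i\colon X_i\to Y_i$ and
$l\colon\Phi\to\Psi$ such that $\rho'_i\circ l=h_i\circ\rho_i$ for $i=1,2$.
Products $\Phi\dtimes\Psi$ are formed componentwise. The functor
$U\colon\Span(\Meas)\to\Meas\times\Meas$ keeps the first two components.

\section{General Statistical Divergences}
\label{sec:divergences}

We first record what reflexivity and composability imply in general. We then
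prove the point-mass principle and use it to verify these two properties for the
four privacy notions.

\subsection{Basic Properties of Divergences}
\label{sec:basic}

Let $A$ be a preordered monoid. An \emph{$A$-graded family of divergences} $\bD$
consists of functions $\Delta^a_X\colon\G X\times\G X\to\Rbar$, for $a\in A$ and
$X\in\Meas$, such that $\Delta^b_X\le\Delta^a_X$ whenever $a\preceq b$. They need
not be measurable. A single divergence is a family graded by the trivial monoid.

Let $B$, the monoid of bounds, be either $\Rbar$ or $\RR_{\ge0}$ under addition.
For $m=(a,\delta)$ in the product monoid $A\times B$, whose unit is
$1=(1_A,0)$, put
\[
  W_X(m)=\{(\mu,\nu)\in\G X\times\G X \mid \Delta^a_X(\mu,\nu)\le\delta\}.
\]
These sets increase with $m$.

\begin{definition}\label{def:properties}
The family $\bD$ is:
\begin{description}
\item[reflexive] if $\Delta^a_X(\mu,\mu)\le0$ for all $a$, $X$, and $\mu\in\G X$;
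\item[composable over $B$] if, for all $m,n\in A\times B$ and all kernels
  $f,g\colon X\to\G Y$ with $(f(x),g(x))\in W_Y(n)$ for every $x\in X$,
  \[
    (\mu,\nu)\in W_X(m)\implies(f^\sharp\mu,g^\sharp\nu)\in W_Y(mn).
  \]
\end{description}
\end{definition}

Taking the least possible bounds shows that composability over $\Rbar$ is
exactly the composability of~\cite{SBGHK}, namely
\[
  \Delta^{ab}_Y(f^\sharp\mu,g^\sharp\nu)
  \le\Delta^a_X(\mu,\nu)+\sup_{x\in X}\Delta^b_Y(f(x),g(x)).
\]
We also allow $B=\RR_{\ge0}$ because that is the grading used there for DP.

\begin{theorem}\label{thm:additive}
Let $\bD$ be reflexive and composable over $B$, let $m,n\in A\times B$, and let
$(\mu,\nu)\in W_X(m)$. Then $\bD$ is:
\begin{description}
\item[functorial:] $(\G k(\mu),\G k(\nu))\in W_Y(m)$ for every measurable
  $k\colon X\to Y$;
\item[additive:] $(\mu\otimes\mu',\nu\otimes\nu')\in W_{X\times Y}(mn)$ for every
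  $(\mu',\nu')\in W_Y(n)$.
\end{description}
\end{theorem}

\begin{proof}
For the first claim, compose with $f=g=\eta\circ k$. Reflexivity gives
$(f(x),g(x))\in W_Y(1)$, and $f^\sharp=\G k$. For the second, compose with the
kernels $f(x)=\dirac_x\otimes\mu'$ and $g(x)=\dirac_x\otimes\nu'$. For fixed $x$
these measures are the images of $\mu'$ and $\nu'$ under $y\mapsto(x,y)$, so
$(f(x),g(x))\in W_{X\times Y}(n)$ by the first claim. Finally,
$f^\sharp\mu=\mu\otimes\mu'$ and $g^\sharp\nu=\nu\otimes\nu'$.
\end{proof}

\subsection{The Point-Mass Principle}
\label{sec:point}

The next theorem contains all of the analysis. Its hypothesis is its own
conclusion in the special case $(\mu,\nu)=(s\dirac_x,t\dirac_x)$.

\begin{theorem}[Point-mass principle]\label{thm:point}
Let $F$ and $H$ be integrands, where $F$ is the supremum of countably many linear
forms. Let $f,g\colon X\to\G Y$ be kernels such that
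\begin{equation}\label{eq:point}
  I_F(sf(x),\,tg(x))\le H(s,t)\qquad\text{for all $x\in X$ and $s,t\ge0$.}
\end{equation}
Then $I_F(f^\sharp\mu,g^\sharp\nu)\le I_H(\mu,\nu)$ for all $\mu,\nu\in\G X$.
\end{theorem}

\begin{proof}
Write $F=\sup_{i\ge0}L_i$ with each $L_i$ linear. Since $F\ge0$, we may take
$L_0=0$. The integrands $F_N=\max_{i\le N}L_i$ increase to $F$, so by monotone
convergence it suffices to bound $I_{F_N}(f^\sharp\mu,g^\sharp\nu)$ for fixed
$N$.

Let $\bar p,\bar q$ be densities of $f^\sharp\mu,g^\sharp\nu$ with respect to
their sum. For $y\in Y$, let $(s,t)\mapsto u(y)s+v(y)t$ be the first of
$L_0,\dots,L_N$ that is largest at $(\bar p(y),\bar q(y))$. The functions $u,v$
are measurable and take finitely many values, and
$u\bar p+v\bar q=F_N(\bar p,\bar q)$. Also $u(y)s+v(y)t\le F(s,t)$ for all
$y,s,t$, which integrates to
\begin{equation}\label{eq:test}
  \sigma[u]+\tau[v]\le I_F(\sigma,\tau)
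  \qquad\text{for all finite measures $\sigma,\tau$ on $Y$.}
\end{equation}
Let $p,q$ be densities of $\mu,\nu$ with respect to $\lambda=\mu+\nu$. Then
\begin{align*}
  I_{F_N}(f^\sharp\mu,g^\sharp\nu)
  &=(f^\sharp\mu)[u]+(g^\sharp\nu)[v]\\
  &=\int_X\bigl(p(x)\,f(x)[u]+q(x)\,g(x)[v]\bigr)\,d\lambda(x)\\
  &\le\int_X H(p(x),q(x))\,d\lambda(x)=I_H(\mu,\nu).
\end{align*}
The second line is~\eqref{eq:bind}. The inequality holds at each $x$, by
\eqref{eq:test} with $\sigma=p(x)f(x)$ and $\tau=q(x)g(x)$, followed
by~\eqref{eq:point}.
\end{proof}

\subsection{Properties of Divergences for DP, RDP, zCDP, and tCDP}
\label{sec:four}

To check~\eqref{eq:point}, we only need to know how an integrand behaves on
products of numbers.

\begin{theorem}\label{thm:dp}
The $\RR_{\ge0}$-graded family
$\{\Delta^{\mathtt{DP}(\varepsilon)}\}_{\varepsilon\ge0}$ is reflexive and
composable over $\RR_{\ge0}$.
\end{theorem}

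\begin{proof}
The integrand $E_\varepsilon$ is nonincreasing in $\varepsilon$ and vanishes on
the diagonal, so the family is graded and reflexive. It is also the maximum of
two linear forms. We claim that
\begin{equation}\label{eq:dp}
  E_{\varepsilon+\varepsilon'}(ss',tt')
  \le E_\varepsilon(s,t)\,t'+t\,E_{\varepsilon'}(s',t').
\end{equation}
Put $r=\min(t,e^\varepsilon s)$. Then
$tt'-e^{\varepsilon+\varepsilon'}ss'\le(t-r)t'+r(t'-e^{\varepsilon'}s')$, and the
claim follows from $t-r=E_\varepsilon(s,t)$ and $0\le r\le t$.

Suppose that $\Delta^{\mathtt{DP}(\varepsilon')}(f(x),g(x))\le\gamma$ for all
$x$, where $\gamma\ge0$. Fix $x$, substitute densities of $f(x),g(x)$ for $s',t'$
in~\eqref{eq:dp}, and integrate over $Y$. As $g(x)(Y)\le1$, this
gives~\eqref{eq:point} for $F=E_{\varepsilon+\varepsilon'}$ and
$H(s,t)=E_\varepsilon(s,t)+\gamma t$. By Theorem~\ref{thm:point},
\[
  \Delta^{\mathtt{DP}(\varepsilon+\varepsilon')}(f^\sharp\mu,g^\sharp\nu)
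  \le\Delta^{\mathtt{DP}(\varepsilon)}(\mu,\nu)+\gamma\,\nu(X)
  \le\Delta^{\mathtt{DP}(\varepsilon)}(\mu,\nu)+\gamma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:renyi}
For each $\alpha>1$, the divergence $D^\alpha$ is reflexive and composable over
$\Rbar$.
\end{theorem}

\begin{proof}
Reflexivity holds because $I_{R_\alpha}(\mu,\mu)=\mu(X)\le1$. Next,
\[
  R_\alpha(s,t)=\sup_{c\in\mathbb{Q},\,c\ge0}
   \bigl(\alpha c^{\alpha-1}s-(\alpha-1)c^\alpha t\bigr).
\]
For $t>0$ this expresses the convex function $z^\alpha$, at $z=s/t$, as the
supremum of its tangent lines at rational points. For $t=0$ it is immediate.

Suppose that $D^\alpha(f(x),g(x))\le\gamma$ for all $x$, and put
$K=e^{(\alpha-1)\gamma}\in[0,\infty]$. The identity
$R_\alpha(ss',tt')=R_\alpha(s,t)R_\alpha(s',t')$ holds for all nonnegative
arguments, so
\[
  I_{R_\alpha}(sf(x),tg(x))=R_\alpha(s,t)\,I_{R_\alpha}(f(x),g(x))
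  \le K R_\alpha(s,t).
\]
Theorem~\ref{thm:point} with $H=KR_\alpha$ gives
$I_{R_\alpha}(f^\sharp\mu,g^\sharp\nu)\le K\,I_{R_\alpha}(\mu,\nu)$. Taking
logarithms, $D^\alpha(f^\sharp\mu,g^\sharp\nu)\le D^\alpha(\mu,\nu)+\gamma$.
\end{proof}

\begin{theorem}\label{thm:cdp}
The $\RR_{\ge0}$-graded family $\{\Delta^{\mathtt{zCDP}(\xi)}\}_{\xi\ge0}$, and
the divergence $\Delta^{\omega\text{-}\mathtt{tCDP}}$ for each $\omega>1$, are
reflexive and composable over $\Rbar$.
\end{theorem}

\begin{proof}
The divergence $\Delta^{\mathtt{zCDP}(\xi)}$ is nonincreasing in $\xi$. It is at
most $\delta\in\Rbar$ exactly when $D^\alpha\le\xi+\alpha\delta$ for every
$\alpha>1$. Both properties follow by applying Theorem~\ref{thm:renyi} at each
$\alpha$, since
$(\xi+\alpha\delta)+(\xi'+\alpha\gamma)=(\xi+\xi')+\alpha(\delta+\gamma)$ in
$\Rbar$. For tCDP, take $\xi=\xi'=0$ and restrict to $\alpha<\omega$.
\end{proof}

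\section{Approximate Span-Lifting}
\label{sec:span}

We now pass from divergences to spans. The objects and structure maps below are
those of~\cite{SBGHK}, where $T_{(a,\delta)}\Phi$ is written
$\Phi^{\sharp(\bD,a,\delta)}$.

\begin{definition}
For $m\in A\times B$, the \emph{approximate span-lifting} of
$(X_1,X_2,\Phi,\rho_1,\rho_2)$ is
\[
  T_m\Phi=\bigl(\G X_1,\ \G X_2,\ W_\Phi(m),\
   \G\rho_1\circ\pi_1,\ \G\rho_2\circ\pi_2\bigr),
\]
where $W_\Phi(m)\subseteq\G\Phi\times\G\Phi$ has the subspace $\sigma$-algebra.
\end{definition}

\begin{theorem}[Cf.\ {\cite[Theorem 5.3]{SBGHK}}]\label{thm:general}
Let $\bD$ be an $A$-graded family that is reflexive and composable over $B$. Then
$\{T_m\}$ is an $(A\times B)$-graded monad on $\Span(\Meas)$ with double
strength, and a graded lifting of $\G\times\G$ along $U$. Its structure is as
follows.\footnote{In the Kleisli lifting, the grade of the input is multiplied on
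the left, as in the definitions of graded monad and of composability
in~\cite{SBGHK}. The statement of Theorem 5.3 there prints the two factors in the
other order. The orders agree for commutative $A$, and so in all four instances.}
\begin{description}
\item[Functor:] A morphism $(h_1,h_2,l)\colon\Phi\to\Psi$ is sent to
  $(\G h_1,\G h_2,\G l\times\G l)\colon T_m\Phi\to T_m\Psi$.
\item[Unit:] $(\eta,\eta,\langle\eta,\eta\rangle)\colon\Phi\to T_1\Phi$.
\item[Kleisli lifting:] A morphism
  $(h_1,h_2,\langle l_1,l_2\rangle)\colon\Phi\to T_n\Psi$ is sent to
  \[
    (h_1^\sharp,h_2^\sharp,l_1^\sharp\times l_2^\sharp)\colon
    T_m\Phi\to T_{mn}\Psi .
  \]
\item[Inclusions:] $(\id,\id,\id\times\id)\colon T_m\Phi\to T_n\Phi$ for
  $m\preceq n$.
\item[Double strength:]
  $(\otimes,\otimes,\theta)\colon T_m\Phi\dtimes T_n\Psi\to T_{mn}(\Phi\dtimes\Psi)$,
  where
  \[
    \theta((\mu,\nu),(\mu',\nu'))=(\mu\otimes\mu',\nu\otimes\nu').
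  \]
\end{description}
\end{theorem}

\begin{proof}
Each third component takes values in the required set $W$. For the unit this is
reflexivity, and for the inclusions it is monotonicity of $W$. For the Kleisli
lifting it is composability, applied to the kernels
$l_1,l_2\colon\Phi\to\G\Psi$. For the functor and the double strength it is
Theorem~\ref{thm:additive}.

All components are measurable, because restricting the domain and codomain of a
measurable map to subspaces preserves measurability. This does not require the
sets $W$ to be measurable. The remaining conditions are equations, each of which
is an equation of $\G$ in every coordinate. They are written out in
Appendix~\ref{app:equations}. The first two components of each map are those of
$\G\times\G$, so the graded monad is a lifting along $U$.
\end{proof}

With $B=\Rbar$, this is the general part of the main theorem of~\cite{SBGHK},
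without its additivity hypothesis. The concrete part follows.

\begin{theorem}[Cf.\ {\cite[Theorem 5.4]{SBGHK}}]\label{thm:concrete}
For each row of the table, the approximate span-lifting is a graded lifting of
$\G\times\G$ along $U$ with double strength.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
Privacy & Divergences & Grading monoid\\
\midrule
DP & $\{\Delta^{\mathtt{DP}(\varepsilon)}\}_{\varepsilon\ge0}$
   & $\RR_{\ge0}\times\RR_{\ge0}$\\
RDP & $D^\alpha$, for fixed $\alpha>1$ & $\Rbar$\\
zCDP & $\{\Delta^{\mathtt{zCDP}(\xi)}\}_{\xi\ge0}$ & $\RR_{\ge0}\times\Rbar$\\
tCDP & $\Delta^{\omega\text{-}\mathtt{tCDP}}$, for fixed $\omega>1$ & $\Rbar$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:dp}, \ref{thm:renyi}, and~\ref{thm:cdp} supply the hypotheses
of Theorem~\ref{thm:general}.
\end{proof}

\section{Related Works}
\label{sec:related}

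\subsection{Relational liftings for divergences}

Composable divergences and their two-witness liftings are due to Barthe and
Olmedo~\cite{BO13}, in the discrete case. Sato et al.~\cite{SBGHK} introduced
span-liftings, and Section~\ref{sec:span} follows their construction. The
simplification lies in Section~\ref{sec:divergences}, as the following table
shows.

\begin{center}
\begin{tabular}{p{0.56\textwidth}p{0.33\textwidth}}
\toprule
Step in~\cite{SBGHK} & Here\\
\midrule
Continuity (Theorem 4.7), from three lemmas on partitions and the Lebesgue
decomposition & Not needed\\
Approximability (Theorem 4.8), from dyadic discretization of kernels
 & Not needed\\
Transfer from finite spaces (Theorem 4.6) & Theorem~\ref{thm:point}\\
Finite case, from Jensen's inequality and from~\cite{BO13}
 & Multiplicativity of $R_\alpha$, and~\eqref{eq:dp}\\
Additivity from continuity (Theorem 4.4) & Theorem~\ref{thm:additive}\\
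\bottomrule
\end{tabular}
\end{center}

The idea of Theorem~\ref{thm:additive} is not new. Barthe and Olmedo derive
additivity from composability for discrete
distributions~\cite[Proposition~4]{BO13}. Sato and Katsumata~\cite{SK22} obtain
strong graded relational liftings with no additivity hypothesis, and they use the
description of a strength at a point by the unit and the Kleisli extension. Their
Proposition~1 also derives composability of certain $f$-divergences from a scalar
inequality of a prescribed form, which is a precedent for our use
of~\eqref{eq:dp}.

\subsection{Other proofs of composition}

The density calculations for RDP and zCDP~\cite{Mironov17,BS16} rest on the same
multiplicativity of $R_\alpha$ as Theorem~\ref{thm:renyi}. They are short once
jointly measurable densities and data processing are granted, and
Theorem~\ref{thm:point} removes the need for both. Degenne~\cite{Degenne25}
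discusses the corresponding measurability problem for chain rules, and avoids it
by stating conditional divergences as divergences of joint measures. The
formalization of Sato~\cite{Sato26} treats probability measures on general
spaces, by way of continuity and approximability.

The closest short arguments use test functions. For DP, the truncation argument
that goes back to Dwork and Lei~\cite{DL09} works on general measurable spaces;
see Sato~\cite{Sato16} and the simplified proof of Sato and
Minamide~\cite{SM24}. The minimum in our proof of~\eqref{eq:dp} is a scalar form
of that truncation. For R\'enyi divergence, Lyu~\cite[Lemma~4]{Lyu22}
characterizes a divergence bound by a family of H\"older inequalities and
iterates them, for mechanisms with finite message sets. One could extend that
characterization to subprobability measures on general spaces and combine it with
the DP argument. That route takes two dual characterizations, each proved in both
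directions, and a composition argument for each. Here a single argument serves
both divergences. It chooses test functions only for the output measures, uses no
H\"older inequality, and has no separate step for absolute continuity or infinite
bounds.

\subsection{Convexity of divergences}

Theorem~\ref{thm:point} is a form of Jensen's inequality for the sublinear
functional $I_F$, and its ingredients are classical. Sublinear functions of
measures were studied by Goffman and Serrin~\cite{GS64}. Testing against linear
minorants underlies the variational formula for $f$-divergences~\cite{NWJ10}, and
countable families of minorants appear in proofs of data processing, such
as~\cite[Theorem~5.18]{Lin26}. Holding the densities of the first step fixed while
bounding the second also occurs in the composition theorem for dominating
pairs~\cite{ZDW22}. Our contribution is to combine these ideas in the
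hypothesis~\eqref{eq:point}, which allows two different kernels and unnormalized
weights, and to show that this one statement carries the whole analytic content
of Theorem~\ref{thm:concrete}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The approximate span-liftings for DP, RDP, zCDP, and tCDP can be constructed from
one integration argument, one scalar inequality, and one scalar identity. The
measurable spaces are arbitrary, and the gradings are those of the original
theorem. A natural next step is to mechanize Theorem~\ref{thm:point} and measure
how much it shortens the formal developments of~\cite{SM24,Sato26}.

\appendix
\section{Omitted Proofs}
\label{app:equations}

We check the equations required in Theorem~\ref{thm:general}. None of them
involves the divergence.

\paragraph{The maps commute with the legs.}
Let $\rho_i$ and $\rho'_i$ be the legs of $\Phi$ and $\Psi$. For the functor, the
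unit, the Kleisli lifting, and the double strength, the conditions at $i=1,2$
are, in that order,
\begin{gather*}
  \G\rho'_i\circ\G l=\G h_i\circ\G\rho_i,\qquad
  \G\rho_i\circ\eta=\eta\circ\rho_i,\\
  \G\rho'_i\circ l_i^\sharp=(\G\rho'_i\circ l_i)^\sharp
   =(h_i\circ\rho_i)^\sharp=h_i^\sharp\circ\G\rho_i,\\
  \G(\rho_i\times\rho'_i)(\mu\otimes\mu')=\G\rho_i(\mu)\otimes\G\rho'_i(\mu').
\end{gather*}
The first and third follow from the assumption that the given triple is a
morphism of spans. The other two are naturality of $\eta$ and of $\otimes$. For
the inclusions there is nothing to check.

\paragraph{Graded monad laws.}
On the first two components these are the laws of $\G$. Suppose that $\varphi$ and
$\psi$ have third components $\langle l_1,l_2\rangle$ and
$\langle k_1,k_2\rangle$. Then $\psi^\sharp\circ\varphi$ has third component
$\langle k_1^\sharp\circ l_1,k_2^\sharp\circ l_2\rangle$. In coordinate $i$ of the
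apex, the four laws therefore read
\[
  l_i^\sharp\circ\eta=l_i,\qquad \eta^\sharp=\id,\qquad
  (k_i^\sharp\circ l_i)^\sharp=k_i^\sharp\circ l_i^\sharp,\qquad
  \G l=(\eta\circ l)^\sharp,
\]
and these hold in $\G$. The functor laws for $T_m$ are those of $\G$ in each
coordinate. Every law about inclusions holds because inclusions are the identity
on points and none of the formulas depends on the grade.

\paragraph{Double strength laws.}
The double strength is $\otimes$ on the first two components and on each
coordinate of the apex. Its naturality, associativity, unit, and symmetry laws are
thus those of the product measure. The two remaining laws read, in each
coordinate,
\[
  \dirac_x\otimes\dirac_y=\dirac_{(x,y)},\qquad
  f^\sharp\mu\otimes g^\sharp\nu
   =\bigl((x,y)\mapsto f(x)\otimes g(y)\bigr)^\sharp(\mu\otimes\nu).
\]
In each equation the two sides agree on measurable rectangles, by Fubini's theorem
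for the second. Finite measures that agree on rectangles are equal. \qed

\end{document}
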